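# CONVEX PROGRAMMING — JAMMING OF THE DUAL ALGORITHM UNDER RANDOM PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The starting point of this paper is Huard's dual algorithm [1]. It minimizes the dual function θ of a convex program by steepest feasible descent, and cuts a step short when a multiplier reaches zero. Such methods can *jam*, that is, converge to a point which is not optimal. A jam requires two simultaneous degeneracies at its limit, so one would expect a random perturbation to remove it.

We determine how smooth an additive random perturbation of θ can be if it is to remove jamming throughout Huard's class, the convex functions with Lipschitz gradient. The threshold is three derivatives.

There is a single random convex function P, of class $C^r$ for every $r<3$, with the following property. For every θ in the class, every ε > 0 and every starting point, the unmodified algorithm applied to θ + εP converges almost surely to the minimizer of that function. The same holds on every polyhedron.

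With ten or more constraints, no random function of class $C^3$ has this property. Whatever its law, some strongly convex θ in the class makes the algorithm jam with probability as close to one as we please.

Random right-hand sides and starting points fail even for much smoother programs. For each integer $s\ge2$ there is a program with a strongly concave $C^s$ objective and $4s^2+2$ linear constraints on which the algorithm jams for 99 percent, by volume, of an open set of right-hand sides and starting points.

## I. Definitions–Properties

Let $\phi_0,\phi_1,\dots,\phi_m$ be concave, and write $\phi=(\phi_1,\dots,\phi_m)$.

**PROBLEM 1:** Maximize $\phi_0(x)$ subject to $\phi(x)\ge0$.

**PROBLEM 2:** Minimize over $\pi\ge0$ the dual function

$$\theta(\pi)=\max_x\,\{\phi_0(x)+\pi\cdot\phi(x)\}.\tag{1}$$

In Sections II and III the orthant may be replaced by any nonempty polyhedron
$$K=\{\pi\in\mathbb R^m:\ a_i\cdot\pi\ge a_{i0}\ \text{for all } i\}.$$

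**Assumption 1:** θ is convex and differentiable on $K$, and its gradient is Lipschitz there.

This is the bound on second derivatives assumed in [1].

A *perturbation* replaces θ by $\theta+P$. Changing the constraints to $\phi(x)+b\ge0$ gives $P(\pi)=b\cdot\pi$. More generally, let $P$ be finite and convex, with conjugate $P^*$. Then $\theta+P$ is the dual function of the program in which $b$ is itself a variable, bought at the cost $P^*(b)$.

Examples may be constructed directly in the dual.

**LEMMA 1:** Let $\theta_0$ be strongly convex on $\mathbb R^m$, with Lipschitz gradient. Put $\phi_0=-\theta_0^*$ and $\phi(x)=x+b$. Then $\phi_0$ is strongly concave with Lipschitz gradient, the maximum in (1) is attained only at $x=\nabla\theta_0(\pi)$, and $\theta(\pi)=\theta_0(\pi)+b\cdot\pi$. If $\theta_0$ is of class $C^s$, $s\ge2$, so is $\phi_0$.

**PROOF:** Conjugation exchanges strong convexity with Lipschitz continuity of the gradient. Moreover $\theta_0^{**}=\theta_0$, and $\nabla\theta_0^*$ is the inverse of $\nabla\theta_0$. The last assertion follows from the inverse function theorem. ∎

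We write $p_H$ for the Euclidean projection on a closed convex set $H$. We also fix a $C^\infty$ function χ on $\mathbb R^m$ which is supported in $(-1,1)^m$ and equals 1 near $[-\frac12,\frac12]^m$.

## II. The Algorithm

Let $f$ be the function to be minimized, let $v=-\nabla f$, and fix $h>0$. Stage $k$ starts from $\pi^k\in K$.

① Let $g^k$ be the projection of $v(\pi^k)$ on the cone of feasible directions at $\pi^k$. Stop if $g^k=0$. On the orthant, $g_i^k=v_i(\pi^k)$, except that $g^k_i=0$ when $\pi_i^k=0$ and $v_i(\pi^k)<0$.

② Let $\bar\lambda_k\in(0,\infty]$ be the largest feasible step along $g^k$. Start from $\lambda=\min(h,\bar\lambda_k)$, and halve λ until $f(\pi^k+\lambda g^k)<f(\pi^k)$.

③ Let $\lambda_k$ be whichever of λ and λ/2 gives the smaller value of $f$, taking λ in case of a tie. Put $\pi^{k+1}=\pi^k+\lambda_kg^k$.

This is the algorithm of [1], with the constant trial step and the extra subdivision used there in the discussion of convergence. The sign of $g$ is chosen to give descent.

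A run *jams* if it is infinite and converges to a point that violates the Kuhn–Tucker conditions. We put $t_k=\lambda_0+\dots+\lambda_{k-1}$. If $D$ is a Lipschitz constant of $v$, we call step $k$ *short* when $\bar\lambda_k\le\min(h,1/D)$.

**LEMMA 2:** If $\min(h,\bar\lambda_k)\le1/D$, then $\lambda_k=\min(h,\bar\lambda_k)$, and $f$ decreases by at least $\frac12\lambda_k|g^k|^2$. Otherwise $\lambda_k\ge1/(2D)$, and a convex $f$ decreases by at least $|g^k|^2/(4D)$.

**PROOF:** These are essentially the estimates (13) and (14) of [1]. The derivative of $f(\pi^k+\lambda g^k)$ with respect to λ is at most $-(1-D\lambda)|g^k|^2$. This proves the first assertion.

It also shows that a rejected trial step is at least $2/D$. In the second case, therefore, ② ends with $\lambda\ge1/D$. If $\lambda/2\le1/D$, the decrease at λ/2 is at least $\lambda|g^k|^2/4$. If $\lambda/2>1/D$, convexity on $[1/D,\lambda]$ shows that the decrease at λ/2 is at least half the decrease at $1/D$. ∎

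**LEMMA 3:** Let $f$ be strongly convex on $K$, with Lipschitz gradient. A run which neither stops at the minimizer nor converges to it must jam. In that case its limit $\pi^\infty$ has the following properties.

(i) $T=\sum\lambda_k$ is finite, and all but finitely many steps are short.

(ii) There is $c_0>0$ such that $|\pi^k-\pi^\infty|\ge c_0(T-t_k)$ for all $k$.

(iii) There are an affine subspace $H$ and a two-dimensional linear subspace $S$, taken from finite lists that depend only on $K$, such that

$$p_S\,v(\pi^\infty)=0,\tag{2}$$

$$\pi^\infty=p_H\big(\pi^k+(T-t_k)\,v(\pi^k)\big)+O\big((T-t_k)^2\big).\tag{3}$$

**PROOF:** The iterates stay in a compact level set. The vector $n^k=v(\pi^k)-g^k$ is normal to $K$ at $\pi^k$ and orthogonal to $g^k$. Hence it is normal to $K$ along the whole segment $[\pi^k,\pi^{k+1}]$. If $\hat\pi$ is the minimizer, convexity gives

$$f(\pi^k)-f(\hat\pi)\le v(\pi^k)\cdot(\hat\pi-\pi^k)\le g^k\cdot(\hat\pi-\pi^k).$$

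For the run under consideration, $|g^k|$ is therefore bounded away from zero. Lemma 2 then gives (i). Thus the run converges, and its limit is not optimal.

Since $n^k\cdot g^{k+1}\le0$,

$$|g^{k+1}|^2=v(\pi^{k+1})\cdot g^{k+1}\le g^k\cdot g^{k+1}+O(\lambda_k).$$

It follows that
$$|g^{k+1}-g^k|^2\le|g^k|^2-|g^{k+1}|^2+O(\lambda_k),$$
and summation shows that $g^{k+1}-g^k\to0$.

Let $L_k$ be the subspace orthogonal to the $a_i$ of all constraints active along the whole of step $k$. Then $g^k\in L_k$ and $n^k\perp L_k$, so $g^k=p_{L_k}v(\pi^k)$. There are finitely many such subspaces, so the $g^k$ have finitely many limit points. Consequently $g^k\to\bar g\ne0$, and

$$(\pi^\infty-\pi^k)/(T-t_k)\to\bar g .\tag{4}$$

No iterate equals $\pi^\infty$, because $f$ decreases strictly. This proves (ii).

Let $I$ be the set of constraints active at infinitely many iterates. Let $H$ be the affine subspace on which they are all active, and let $M$ be its direction space. Then $\pi^\infty\in H$, and $\bar g\in M$ by (4). For large $k$ we have $M\subset L_k$, and hence $n^k\perp M$. Therefore

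$$\pi^\infty=p_H\Big(\pi^k+\sum_{j\ge k}\lambda_jv(\pi^j)\Big),$$

which gives (3).

For large $k$ the subspace $L_k$ is one that recurs infinitely often, so $p_{L_k}v(\pi^\infty)=\bar g\in M$. Thus $v(\pi^\infty)$ is orthogonal to $S_k=L_k\cap M^\perp$. Also $S_k\ne\{0\}$, because step $k$ is stopped by some $i\in I$ with $a_i\cdot g^k<0$. If the recurring $S_k$ span a space of dimension at least two, we obtain (2).

Otherwise they all equal one line $\mathbb Re$. For large $k$ we then have $\pi^k-\pi^\infty\in M+s_ke$ for some scalar $s_k$, and the slack of constraint $i\in I$ is $s_k\,a_i\cdot e$. The constraint that stops step $k$ has positive slack before the step and zero slack after it. Hence $s_k\ne0$ and $s_{k+1}=0$ for every large $k$, which is absurd. ∎

## III. Convergence

For $2<r<3$, class $C^r$ means that the Hessian is Hölder continuous with exponent $r-2$.

**THEOREM 1:** For every $m$ there is a random strongly convex function $P$ on $\mathbb R^m$, with bounded Hessian and of class $C^r$ for all $r<3$, which has the following property. For every polyhedron $K$, every θ satisfying Assumption 1, every $\pi^0\in K$ and all $\varepsilon,h>0$, the algorithm applied to $f=\theta+\varepsilon P$ almost surely stops at, or converges to, the minimizer of $f$ on $K$.

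**PROOF:**

*1) The perturbation.* Let $\rho_n=1/n!$. Let $\xi_{n,j}$, for $n\ge1$ and $j\in\mathbb Z^m$, be independent and uniformly distributed in the unit ball. Put

$$R_n(\pi)=n^2\rho_n^2\sum_j\chi(\pi/\rho_n-j)\;\xi_{n,j}\cdot(\pi-\rho_nj).\tag{5}$$

The term with index $j$ is supported in the open cube $C_{n,j}=\rho_n(j+(-1,1)^m)$. On the concentric closed cube of half the size, its gradient is $n^2\rho_n^2\xi_{n,j}$.

A point lies in at most $2^m$ cubes of a given level $n$. Hence the derivatives of $R_n$ of order $k\le3$ are $O(n^2\rho_n^{3-k})$. By interpolation, its $C^r$ norm is $O(n^2\rho_n^{3-r})$, which is summable for $r<3$. Choose a deterministic $c>0$ such that the Hessians of all partial sums of $c\sum R_n$ have norm at most 1, and define

$$P(\pi)=|\pi|^2+c\sum_{n\ge1}R_n(\pi).$$

Let $v_n$ be the negative gradient of $f$ with the terms $R_l$, $l>n$, omitted. The fields $v$ and $v_n$ have a common deterministic Lipschitz constant $D$ on $K$. Since $l^2\rho_l^2=\rho_{l-1}^2$,

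$$\sup_K|v-v_n|=O(\rho_n^2).\tag{6}$$

By Lemma 2, a short step can be taken without testing any value of $f$. We say that stage $k$ *examines* $\pi^k$ and, if the step is not short, all its trial points. A stage is determined by the values of $f$ and $\nabla f$ at the points it examines. Each of these points has value at least $f(\pi^{k+1})$.

*2) A family of events.* Fix $H$ and $S$ from the lists of Lemma 3, integers $C,C',n_0\ge2$, and a number $t\ge0$. For $n\ge n_0$, let $k(n)$ be the first $k$, if there is one, for which $t_k\ge t-C\rho_n$. Define

$$y_n=p_K\,p_H\Big(\pi^{k(n)}+(t-t_{k(n)})\,v_{n-1}(\pi^{k(n)})\Big).$$

Let $j(n)$ be the point of $\mathbb Z^m$ obtained by rounding the coordinates of $y_n/\rho_n$. Let $\mathcal E_n(t)$ be the event that

- $k(n)$ exists,
- no point examined before stage $k(n)$ lies in $C_{n,j(n)}$, and
- $|p_S\,v_n(y_n)|\le C'\rho_n^2$.

We claim that, with a constant $C''$ independent of $t$ and $N$,

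$$\operatorname{Prob}\Big(\bigcap_{n=n_0}^N\mathcal E_n(t)\Big)\le\prod_{n=n_0}^N\frac{C''}{n^4}.\tag{7}$$

Fix $n$ and $j$. Let $\mathcal G_j$ be the event that $\mathcal E_{n_0}(t),\dots,\mathcal E_{n-1}(t)$ hold, that the first two conditions of $\mathcal E_n(t)$ hold, and that $j(n)=j$.

Suppose that $\mathcal G_j$ occurs, and change $\xi_{n,j}$ alone. This alters $f$ only in $C_{n,j}$, so the stages before $k(n)$ are unchanged. The fields $v_l$, $l<n$, are unchanged as well, and $k(l)\le k(n)$ for these $l$. Therefore $\mathcal G_j$ still occurs, with the same $y_n$.

Thus $\mathcal G_j$ depends only on the other variables. On this event, $v_n(y_n)$ is a function of the other variables minus $\varepsilon cn^2\rho_n^2\xi_{n,j}$. Given the other variables, the third condition confines $p_S\xi_{n,j}$ to a disc of radius $C'/(\varepsilon cn^2)$. Since $p_S\xi_{n,j}$ has a bounded density, Fubini's theorem gives

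$$\operatorname{Prob}(\mathcal G_j\cap\mathcal E_n(t))\le C''n^{-4}\operatorname{Prob}(\mathcal G_j).$$

The events $\mathcal G_j$ are disjoint. Summing over $j$ and using induction on $n$ proves (7).

Let $\mathcal F_N$ be the event that $\bigcap_{n=n_0}^N\mathcal E_n(t)$ holds for some multiple $t$ of $\rho_N^2$ in $[0,C+1]$. There are $O((N!)^2)$ such multiples, so

$$\operatorname{Prob}(\mathcal F_N)=O\big((C'')^N/(N!)^2\big)\to0 .$$

Hence $\bigcap_{N\ge n_0}\mathcal F_N$ is a null event. So is its union over the countably many choices of $(H,S,C,C',n_0)$.

*3) Every jam belongs to this null event.* Suppose the run jams, and take $T,c_0,H,S$ from Lemma 3. Choose an integer $C\ge\max(T,2)$ with $c_0(C-1)>2\sqrt m$. Given $N$, let $t$ be the least multiple of $\rho_N^2$ with $t\ge T$.

The constants in what follows may depend on the run, but not on $N$ or on $n\le N$. We have $0\le t-T<\rho_n^2$. Hence $k(n)$ exists, and
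$$T-t_{k(n)}\le t-t_{k(n)}\le C\rho_n.$$
Using (3), (6) and $\rho_{n-1}^2=O(\rho_n)$, we obtain

$$|y_n-\pi^\infty|=O(\rho_n^2).$$

By (2) and (6), the third condition of $\mathcal E_n(t)$ holds for a suitable $C'$. For large $n$, the cube $C_{n,j(n)}$ also lies within distance $2\sqrt m\rho_n$ of $\pi^\infty$.

If $k<k(n)$, then $T-t_k>(C-1)\rho_n$. By Lemma 3(ii), $\pi^k$ is outside that cube. The remaining examined points are finite in number, by Lemma 3(i). Their values exceed $f(\pi^\infty)$, so they too are outside the cube when $n$ is large.

Thus, for a suitable $n_0$, the event $\mathcal F_N$ holds for all $N\ge n_0$. Jamming therefore has probability zero, and Lemma 3 completes the proof. ∎

## IV. Jamming

In this section $K$ is the orthant, and the auxiliary notation of Section III is no longer in force. Let $\bar\pi=(0,0,2,\dots,2)$, and let $B$ be the closed unit ball about $\bar\pi$. Write

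$$\pi-\bar\pi=(y,u,z),\qquad y\in\mathbb R^2,\quad u\in\mathbb R^d,\quad z\in\mathbb R,\quad d=m-3,$$

and put

$$Q=\tfrac12\big(|y|^2+|u|^2+(z-1)^2\big).$$

The only constraints that can be active in $B$ are $y_1\ge0$ and $y_2\ge0$. We treat two cases together.

**CASE A:** $m\ge10$, and $\mathcal P_\varepsilon$ consists of the $C^3$ functions whose partial derivatives of orders 1, 2 and 3 are at most ε in absolute value on $B$.

**CASE B:** $s\ge2$ is an integer, $m\ge4s^2+2$, and $\mathcal P_\varepsilon$ consists of the linear functions $b\cdot\pi$ with all $|b_i|\le\varepsilon$.

**THEOREM 2:** In either case, let $0<\delta<\frac12$ and $h_0>0$. There exist $\varepsilon>0$ and a nonempty bounded open set Ω in the interior of the orthant with the following property. For every probability law of $(P,\pi^0)$ on $\mathcal P_\varepsilon\times\Omega$, there is a nonrandom $C^1$ function $W$, supported in $B$, such that:

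(i) $\nabla W$ is δ-Lipschitz. In Case B, moreover, $W$ is of class $C^s$ and has $C^s$ norm at most δ.

(ii) With probability at least $1-\delta$, the algorithm applied to $f=Q-W+P$ from $\pi^0$ jams for every $h\ge h_0$. At the limit, $\pi_m=2$ and $\partial f/\partial\pi_m\le-\frac12$.

**PROOF:** The coordinates $y_1$ and $y_2$ will stop the steps alternately while $z$ increases to 0. The run is divided into levels, on geometrically decreasing scales. Within a level, the lengths of the steps reveal the perturbation to a finer precision. The last step then carries the iterate into a smaller tube, in which $W$ cancels the perturbation to that precision.

Vectors are measured in the maximum norm, except in the statement of (i).

### 1) Scales

Take $(p,q)=(2,2)$ in Case A and $(p,q)=(s^2,s+1)$ in Case B. In both cases

$$p\ge q\ge2,\qquad d\ge4p-1.\tag{8}$$

We choose positive constants $\mu,\eta,\kappa,\tau_0,\varepsilon$ in this order, each sufficiently small in terms of its predecessors and of $m,s,\delta,h_0$. The one exception is that $\kappa=1$ in Case B. None of these constants depends on the law. Put

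$$\tau_n=\tau_0\mu^n,\qquad r_n=\kappa\tau_n^q,\qquad\alpha_n=\kappa^2\tau_n^p,$$

$$J=2d+6,\qquad\sigma=\frac1{2J+4},\qquad\gamma=\eta\mu^{p+2}.$$

We require in particular that

$$\mu\le\tfrac1{16},\qquad 4\eta\le\mu^q,\qquad \tau_0+\varepsilon/\kappa^2\le\gamma .\tag{9}$$

For $n\ge0$ we have $\alpha_n\le r_n\le\tau_n^2$. Constants implied by $O(\cdot)$ depend only on $m$. Constants written $C$ may also depend on $s,\mu,\eta$. The index $n$ is dropped when only one level is involved.

### 2) A tree of tubes

A node ν of level $n$ carries two affine functions of $z$: an *axis* $c_\nu(z)\in\mathbb R^d$ and a *correction* $e_\nu(z)\in\mathbb R^2$. Both vanish for the root, which has level 0. The scaled coordinates of ν are

$$Y=\frac y{\alpha\tau},\qquad U=\frac{u-c_\nu(z)}r,\qquad Z=\frac z\tau .$$

Its *tube* is the set $|y|<r$, $|U|<1$, $|Z|<4$. Its *core* is the set $|y|\le r/2$, $|U|\le\frac12$, $|Z|\le2$. The function
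$$\chi_\nu=\chi(y/r,\,U,\,Z/4)$$
is supported in the tube and equals 1 near the core.

Choose a finite set of *labels* $(a,e^0,e^1)\in[-\eta,\eta]^{d+2+2}$ such that every point of this cube is approximated by some label, in the three blocks respectively, to within

$$\tfrac12\eta\mu^{q-1},\qquad\tfrac12\eta\mu^p,\qquad\tfrac12\eta\mu^{p-1}.\tag{10}$$

By (8), the number of labels needed is at most

$$3^{d+4}\mu^{-d(q-1)-2p-2(p-1)}\le3^{d+4}\mu^{1-dq}.$$

On the other hand, $[-\frac14,\frac14]^d$ contains at least $8^{-d}\mu^{-dq}$ points at mutual distance at least $4\mu^q$. For small μ we can therefore give each label its own such point $o$, called its *address*.

The node ν has one child for each label. The axis and correction of that child are

$$c_\nu(z)+r\,(o+aZ),\qquad e_\nu(z)+\alpha\,(e^0+e^1Z).\tag{11}$$

By (9), the child's tube lies in the set $|Z|<4\mu$, $|U-o|<2\mu^q$. So the tubes of the children are disjoint and lie in the core of ν. Summing (11) over the ancestors of a node shows that the slopes of all axes and corrections are $O(\tau_0)$.

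To have cutoff functions at larger scales, we also introduce one node with axis 0 at each negative level.

### 3) The function W

A *table* for level $n\ge0$ consists of the following data.

- Finitely many closed intervals $I\subset[-\frac32,-\frac12]$, called *cells*, at mutual distance at least $2\tau_n$.
- For each cell, a *rate* $\omega_I(U)\in\mathbb R^2$, affine in $U$ with coefficients $O(1)$.
- A subfamily of *terminal* cells, each at distance at least η from all other cells and carrying a vector $\beta_I\in[-1,1]^d$. For the other cells we put $\beta_I=0$.

All nodes of one level use the same table. We first build $W$ from arbitrary tables, and choose the tables in part 5.

Let $\psi_I$ be smooth, equal to 1 near $I$, and supported within distance $\tau_n/2$ of $I$, with $k$-th derivative at most $C\tau_n^{-k}$. For terminal cells let $\tilde\psi_I$ be a similar function, with η in place of $\tau_n$.

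Let $n^*$ be the largest integer with $r_{n^*}\ge\tau_n$. Then $n^*<n$ and $\tau_n\le r_{n^*}<\mu^{-q}\tau_n$. Write $\nu^-$ for the parent of ν, with $e_{\nu^-}=0$ for the root. Define

$$W_n^{1}=\sum_{\nu\text{ of level }n}\chi_\nu\;y\cdot\big(e_{\nu^-}(z)-e_\nu(z)\big),$$

$$W_n^{2}=\alpha_n\sum_{\nu\text{ of level }n}\chi_\nu\sum_I\psi_I(z/\tau_n)\;y\cdot\omega_I(U),$$

$$W_n^{3}=\frac{r_n}{\tau_n}\sum_{\nu\text{ of level }n^*}\chi_\nu\sum_{I\text{ terminal}}\tilde\psi_I(z/\tau_n)\;\beta_I\cdot\big(u-c_\nu(z)\big),$$

and $W=\sum_{n\ge0}(W_n^1+W_n^2+W_n^3)$. For small $\tau_0$ the support of $W$ lies in $B$.

In each of the three expressions the summands have disjoint supports. The first two have size at most $C\alpha_nr_n$ and vary on lengths at least $r_n/C$. The third has size at most $Cr_n$ and varies on lengths at least $\tau_n/C$. Thus, for $k\le2$ in Case A and $k\le s$ in Case B,

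$$|\nabla^kW_n^1|+|\nabla^kW_n^2|\le C\alpha_nr_n^{1-k},\qquad|\nabla^kW_n^3|\le Cr_n\tau_n^{-k}.\tag{12}$$

In Case B we have $p-q(s-1)=q-s=1$. Both bounds are then at most $C\tau_n$, and (i) follows for small $\tau_0$.

In Case A the series converges in $C^1$, and each term has Hessian at most $C\kappa$. We must check that these Hessians do not accumulate.

The terms $W_n^2$ and $W_n^3$ are supported in the slab $-2\le z/\tau_n\le-\frac13$, and the slabs of different levels are disjoint. For the terms $W_n^1$, observe that the tubes containing a given point form a chain, and that the point lies in the cores of all of them except possibly the last. Near a core of level $n$, the function $W_n^1$ is a quadratic polynomial with Hessian at most $C\alpha_n/\tau_n$.

Every partial sum therefore has Hessian at most $C\kappa+C\sum_n\alpha_n/\tau_n\le C\kappa$. This proves (i) for small κ.

Finally, consider a point in the core of a node ν of level $n$ whose coordinate $Z$ lies in a cell $I$. The terms of later levels vanish near this point. So do the terms $W^2$ and $W^3$ of earlier levels, while the terms $W^1$ telescope. Near the point, therefore,

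$$W=y\cdot\big(\alpha\,\omega_I(U)-e_\nu(z)\big)+\frac r\tau\,\beta_I\cdot\big(u-c_{\nu^*}(z)\big),\tag{13}$$

where $\nu^*$ is the ancestor of ν at level $n^*$. This formula involves the data of no cell other than $I$.

### 4) The equations of a step

Let $V=-\nabla(Q+P)$, so that
$$V=(-y,\,-u,\,1-z)-\nabla P,\qquad v=V+\nabla W.$$
Put $G=V_u/V_z$. To a point $\pi^\circ$ with coordinates $(y^\circ,u^\circ,z^\circ)$ we attach two affine functions of $z$:

- the line $\ell(z)=u^\circ+(z-z^\circ)\,G(\pi^\circ)$;
- the first-order Taylor polynomial $N(z)$, at $z^\circ$, of $z\mapsto V_y(0,\ell(z),z)$.

Their scaled deviations from the data of ν are the affine functions

$$A(Z)=\frac{\ell(z)-c_\nu(z)}r,\qquad E(Z)=\frac{N(z)-e_\nu(z)}\alpha .$$

We call $\pi^\circ$ an *entry point* of ν if

$$|Z+1|\le\eta,\quad|Y_1-\sigma|\le\eta,\quad0\le Y_2\le\eta,\quad|A(0)|,\,|A'|,\,|E(0)|,\,|E'|\le\eta .\tag{14}$$

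In the coordinates of the root, define Ω by
$$|Z+1|<\eta,\qquad |Y_1-\sigma|<\eta,\qquad 0<Y_2<\eta,\qquad |U|<\eta/2.$$
On Ω we have $G=O(\eta r_0+\varepsilon)$, and the coefficients of $N$ are $O(\varepsilon)$. Hence, for small $\tau_0$ and ε, every point of Ω is an entry point of the root for every $P\in\mathcal P_\varepsilon$.

Fix an entry point $\pi^\circ$ of ν. Then $G(\pi^\circ)=O(\tau_0)$. We claim that every point π of the core with $|Y|\le1$ satisfies

$$V_z=1+O(\gamma),\qquad G(\pi)=G(\pi^\circ)+O(\gamma r/\tau),\qquad V_y=N(z)+O(\gamma\alpha).\tag{15}$$

The first estimate is immediate. For the other two, note that $u-\ell(z)=O(r)$ and $\pi-\pi^\circ=O(\tau)$. The formula for $V$ gives

$$(V_u,V_z)(\pi)=\Big(1-\frac{z-z^\circ}{V_z(\pi^\circ)}\Big)(V_u,V_z)(\pi^\circ)+O(r)+O(\varepsilon\tau),$$

$$V_y(\pi)=N(z)+O(\alpha\tau)+O(\varepsilon r+\varepsilon\tau^2).$$

In Case B the error terms containing ε are absent, because $\nabla P$ is constant. In Case A we have $r=\kappa\tau^2$ and $\alpha=\kappa^2\tau^2$. In both cases (15) follows from (9). The Taylor remainder $O(\varepsilon\tau^2)$ is where the third derivatives of $P$ enter.

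We also need to compare $N$ with the polynomial $\tilde N$ attached to π. They are equal in Case B. In Case A their values at π differ by $O(\varepsilon r+\varepsilon\tau^2)$, and their slopes differ by $O(\varepsilon\tau)$. In both cases

$$(\tilde N-N)/\alpha,\ \text{as an affine function of }Z,\ \text{has coefficients }O(\gamma).\tag{16}$$

Now suppose that $Z$ lies in a cell $I$. By (13),
$$\nabla_yW=\alpha\omega_I(U)-e_\nu(z),\qquad \nabla_uW=(r/\tau)\beta_I+O(\alpha\tau),\qquad \partial_zW=O(r/\tau).$$
Together with (15), this gives $v_z=1+O(\gamma)$. It also shows that a move along $v(\pi)$ which increases $Z$ by Δ has the following effect:

$$Y\ \text{changes by}\ \ \Delta\,\big(\omega_I(U)+E(Z)+O(\gamma)\big),\tag{17}$$

$$U-A(Z)\ \text{changes by}\ \ \Delta\,\big(\beta_I+O(\gamma)\big).\tag{18}$$

In every step below, one component of $y$ increases, and the other is positive and falls to zero with $\Delta\le1$. Thus $g^k=v(\pi^k)$ and $\bar\lambda_k\le2\tau$. The gradient of $f$ is 2-Lipschitz on $B$, and we may assume $2\tau_0\le\min(h_0,\frac12)$. The first assertion of Lemma 2 uses the Lipschitz bound only along the step, so it gives $\lambda_k=\bar\lambda_k$. Hence (17) and (18) describe the algorithm itself.

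### 5) Choice of the table

A level consists of steps $0,1,\dots,J+1$, beginning at an entry point. Even steps empty $Y_1$ and fill $Y_2$, and odd steps do the opposite. Let $Z_k$ be the value of $Z$ at the start of step $k$, and put $\Delta_k=Z_{k+1}-Z_k$.

All cells for step $k$ will lie within $\sigma/8$ of $-1+k\sigma$. We write $\bar Z_k$ for the centre of the cell containing $Z_k$. Step 0 has the single cell $[-1-\eta,-1+\eta]$, and we set $\bar Z_{-1}=-1-\sigma$.

Each cell of step $k\le J$ is given its own *window*, an interval in which that step will land. The cells of step $k+1$ are parts of these windows. Different windows are at distance at least η. Consequently a cell determines all the cells visited before it in the same level.

*Steps $0,\dots,J-1$.* Consider a cell of step $k$ whose window has centre $w$. Give the component being emptied the rate

$$-\frac{\bar Z_k-\bar Z_{k-1}}{w-\bar Z_k}.\tag{19}$$

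Give the component being filled the rate $1+U_i$ if $k\in\{2i+3,\,2i+4\}$ for some $1\le i\le d$, and the rate 1 otherwise. These cells are not terminal.

By (18), we have $U=A(Z)+O(\gamma)=O(\eta)$ throughout these steps. By (14) and (17), the component being emptied starts step $k$ with the value $\bar Z_k-\bar Z_{k-1}+O(\eta)$. Hence
$$|Z_{k+1}-w|\le C_1\eta,$$
where $C_1$ depends only on $m$. In particular, the iterates remain in the core, with $|Y|\le1$.

Take $[w-C_1\eta,\,w+C_1\eta]$ as the window. Remove from it the open $\tau_n$-neighbourhood of a translate of the grid $\gamma\mathbb Z$, and call the remaining components cells of step $k+1$. They have length at most γ. The translate depends only on $n$ and $k$, and is chosen in part 7. For now we assume that the run lands in a cell.

The number of cells of any step is at most $(2C_1\mu^{-p-2}+2)^J$. This bound does not depend on η. For small η there is therefore room to place all the windows as required.

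*What a cell of step $J$ determines.* Such a cell determines $Z_1,\dots,Z_J$ to within γ, and it determines all the rates (19) used on the way.

For $1\le k\le J-2$, the component $Y_j$ filled at step $k$ vanishes both at $Z_k$ and at $Z_{k+2}$. Adding the two instances of (17), we see that the cell determines, up to $O(\gamma)$, the number

$$\Delta_kE_j(Z_k)+\Delta_{k+1}E_j(Z_{k+1})+\Delta_kA_i(Z_k).\tag{20}$$

The last term is present only when $k\in\{2i+3,\,2i+4\}$.

For $1\le k\le4$ that term is absent. Since $E_j$ is affine, (20) is then $\Delta_k+\Delta_{k+1}$ times the value of $E_j$ at a point of $[Z_k,Z_{k+1}]$ which is known to within $O(\gamma)$. The indices $k$ and $k+2$ concern the same $j$ and give points at least $\sigma/2$ apart. Hence both coefficients of $E$ are determined up to $O(\gamma)$.

The indices $k=2i+3$ and $k=2i+4$ now give the values of $A_i$ at two points at least $\sigma/2$ apart, again up to $O(\gamma)$.

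We can therefore attach to each cell of step $J$ affine functions $\hat A$ and $\hat E$ such that, for every run reaching that cell,

$$\text{the coefficients of }A-\hat A\text{ and }E-\hat E\text{ are }O(\gamma).\tag{21}$$

By (14), we may truncate the coefficients of $\hat A$ and $\hat E$ to $[-\eta,\eta]$. Choose a label $(a,e^0,e^1)$ that approximates $(\hat A',\hat E(0),\hat E')$ as in (10), and let $o$ be its address.

*Step $J$.* Since $J$ is even, this step empties $Y_1$. That component was filled at step $J-1$ with the rate 1, so its value is $\hat Y+O(\gamma)$, where

$$\hat Y=(\bar Z_J-\bar Z_{J-1})\big(1+\hat E_1(\bar Z_{J-1})\big).$$

Give the cell a window $[w-\eta,w+\eta]$ and the rate

$$\Big(-\frac{\hat Y}{w-\bar Z_J},\ 1\Big)-\hat E(\bar Z_J).$$

This cell is not terminal. By (17) and (21), the step ends with
$$Z_{J+1}=w+O(\gamma),\qquad Y=\big(0,\ w-\bar Z_J+O(\gamma)\big).$$
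For small μ it lands in the window.

*Step $J+1$.* The whole of that window is a terminal cell. Put $\Lambda=-\mu-w$, which lies in $[\frac7{16},1]$, and prescribe

$$\omega_I=\Big(\frac{\sigma\mu^{p+1}}\Lambda,\ -\frac{w-\bar Z_J}\Lambda\Big)-\hat E(w),\qquad\beta_I=\frac{o-\hat A(0)}\Lambda .$$

The component $Y_1$ does increase, because γ is much smaller than $\mu^{p+1}$. By (17), (18) and (21), the step ends at a point where

$$Z=-\mu+O(\gamma),\qquad Y=\big(\sigma\mu^{p+1}+O(\gamma),\ 0\big),\qquad U=A(Z)+o-\hat A(0)+O(\gamma).\tag{22}$$

### 6) The end point is an entry point of the chosen child

The point (22) lies in the core of ν, so (15) and (16) apply to it. Use tildes for the quantities in (14), computed at this point for the child with label $(a,e^0,e^1)$. From (11), (15), (16) and (22) we obtain

$$\tilde Z=-1+O(\gamma/\mu),\qquad\tilde Y=\big(\sigma+O(\gamma/\mu^{p+1}),\ 0\big),$$

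$$\tilde A(0)=\mu^{-q}\big(A(0)-\hat A(0)+O(\gamma)\big),\qquad\tilde A'=\mu^{1-q}\big(A'-a+O(\gamma)\big),$$

$$\tilde E(0)=\mu^{-p}\big(E(0)-e^0+O(\gamma)\big),\qquad\tilde E'=\mu^{1-p}\big(E'-e^1+O(\gamma)\big).$$

By (10), (21) and $\gamma=\eta\mu^{p+2}$, each deviation in (14) is at most $\eta/2+O(\mu\eta)$. The implied constant depends only on $m$. Hence (14) holds for small μ, and the argument repeats at the next level.

### 7) The probability of success

The construction fails only if the run lands in one of the removed neighbourhoods of a grid. We choose the grids successively, in the order in which the run meets them.

By (13), a step depends only on the data of the cell from which it starts. So, on the event that the run has not yet failed, the next landing coordinate is a random variable which does not depend on the grid about to be chosen, nor on any later choice.

A fixed number lies within $\tau_n$ of a uniformly translated grid $\gamma\mathbb Z$ with probability at most $2\tau_n/\gamma$. By Fubini's theorem, some nonrandom translate makes the probability of failure at this step at most $2\tau_n/\gamma$. We choose such a translate. Each level uses $J$ grids, so the total probability of failure is at most

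$$\sum_{n\ge0}\frac{2J\tau_n}\gamma\le\frac{4J\tau_0}\gamma\le\delta$$

for small $\tau_0$.

A run which never fails is infinite and passes through nested tubes whose diameters tend to zero. It therefore converges to a point with $z=0$, that is, with $\pi_m=2$. At all its iterates $v_z\ge\frac12$, and by continuity the same holds at the limit. This proves (ii). ∎

We can now state the threshold. Fix $h>0$. Say that a random function $P$ on $\mathbb R^m$ *removes jamming* if, for every strongly convex θ with Lipschitz gradient and every $\pi^0\ge0$, the run on $\theta+P$ jams with probability zero.

**THEOREM 3:** In every dimension, some random function of class $C^r$ for all $r<3$ removes jamming, and so do all its positive multiples.

If $m\ge10$, no random function of class $C^3$ removes jamming. Indeed, for every such $P$ and every $\delta>0$, there are a strongly convex θ with Lipschitz gradient and a point $\pi^0$ from which the run on $\theta+P$ jams with probability at least $1-\delta$.

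**PROOF:** The first assertion follows from Theorem 1.

For the second, we may assume $\delta<1$. Take ε and Ω from Case A of Theorem 2, with $h_0=h$ and with δ/2 in place of δ. Choose $M\ge1$ so large that $P/M\in\mathcal P_\varepsilon$ with probability at least $1-\delta/2$. Apply Theorem 2 to the law of $P/M$ conditioned on this event, with any fixed $\pi^0\in\Omega$, and put $\theta=M(Q-W)$.

The run on $\theta+P$ with trial step $h$ has the same iterates as the run on $Q-W+P/M$ with trial step $Mh\ge h_0$. It therefore jams with probability at least $(1-\delta/2)^2\ge1-\delta$. ∎

**THEOREM 4:** Let $s\ge2$ be an integer, $m\ge4s^2+2$, and $\delta,h>0$. There are a strongly concave $C^s$ function $\phi_0$ on $\mathbb R^m$ with Lipschitz gradient, and a nonempty bounded open set of pairs $(b,\pi^0)$, with the following property. For a proportion at least $1-\delta$ of these pairs, by volume, the dual algorithm jams on the program

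$$\text{maximize }\phi_0(x)\quad\text{subject to}\quad x+b\ge0 .$$

For these pairs, the maximizers in (1) converge to a point that violates the last constraint by at least $\frac12$.

**PROOF:** We may assume $\delta<\frac12$. Apply Case B of Theorem 2 to the uniform law on $(-\varepsilon,\varepsilon)^m\times\Omega$, and then apply Lemma 1 to $\theta_0=Q-W$. At the maximizer in (1) we have $x+b=\nabla\theta(\pi)$, so Theorem 2(ii) gives the last assertion. ∎

## V. Remarks

**1) Nature of the threshold.** Relation (3) says that, during the last τ units of time before a jam, the way this time is divided into steps moves the limit by only $O(\tau^2)$. Over a distance τ, a perturbation of class $C^r$ can change the gradient by about $\tau^{r-1}$ in a way that the earlier iterates do not reveal. For $r<3$ the steps cannot compensate for this change. For $r=3$ the two quantities have the same order, and Section IV shows that compensation is possible.

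**2) On the convergence argument of [1].** That report asserts convergence when the second derivatives of θ are bounded. The programs of Theorem 4 satisfy all three of its assumptions, so the assertion fails, even on a set of right-hand sides and starting points of positive measure.

The gap is at its inequality (28), which bounds the derivative in a blocking coordinate by a constant times that coordinate. A Lipschitz gradient only bounds this derivative by a multiple of the distance to the limit in all coordinates. In Section IV the blocking coordinate has order $\alpha_n\tau_n$, while the derivative has order $\alpha_n$.

**3) Earlier work.** Zoutendijk [2] introduced precautions against zigzagging in methods of feasible directions. Wolfe [3] gave the classical example of a jam, with an objective whose second derivatives are unbounded. The usual remedies change the algorithm, for instance by bending the search path [4] or by projecting it [5]. Theorem 1 leaves the algorithm as it is.

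There were good reasons to expect smooth perturbations to suffice. Linear perturbations generically make the solutions of a sufficiently smooth program nondegenerate [6], and a random starting point keeps gradient descent from converging to a strict saddle point [7]. Theorems 3 and 4 show that jamming behaves differently, because the run can steer itself to a degenerate point. Asl and Overton [8] study failure of the gradient method that survives changes of the starting point, for a nondifferentiable function. Bolte and Pauwels [9] give $C^k$ convex counterexamples for several other methods.

Three ingredients have close precedents. The convergence of the directions in Lemma 3, and the inequality behind it, appear for quadratic programs in the analysis of blocked steps by Langlois, Onwunta and Darbon [10, Appendix B.3.2]. The union bound in Section III follows the usual covering proof that a random curve misses a given point; here it must allow the path to depend on the random field. The nested tubes of Section IV are in the spirit of Whitney's example [11], in which extra dimensions pay for extra smoothness.

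**4) What is not proved.** The function θ in Theorems 2 and 3 depends on the law of the perturbation, and we do not claim that the set of jamming data is open. The negative results do not cover $m<10$, or $C^\infty$ or analytic dual functions. Nor do they cover perturbations that cannot be written as a function added to θ with a law fixed in advance.

Theorem 1 assumes exact arithmetic and gives no rate. Its limit $\pi_\varepsilon$ minimizes the perturbed function. If θ has a minimizer $\hat\pi$ on $K$, then
$$\theta(\pi_\varepsilon)-\theta(\hat\pi)\le\varepsilon\,\big(P(\hat\pi)-\inf P\big)=O(\varepsilon).$$
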